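# A Square-Root Law for Frequency Synchrony by Slow Spike-Timing-Dependent Plasticity in Hierarchical Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymmetric spike-timing-dependent plasticity (STDP) lets a pacemaker entrain an oscillator network from synaptic weights that would be too weak if they were frozen. We prove a limit on this effect. We consider networks of $L$ shells in which an oscillator receives one synapse from the preceding shell and $N$ from the next, with $N$ large and $L$ at most a small power of $N$. The oscillators start in phase, depression exceeds potentiation by a fixed factor between $1$ and $e^3$, and we take the limit of weak coupling and slow learning. With frozen synapses, the normalized threshold for frequency synchrony is $K=1+N+\dots+N^{L-1}$. With STDP and a sufficiently high ceiling on the weights, the threshold above which synchrony always occurs is at least $\sqrt K/(2\log^2K)$. It equals $K^{1/2+o(1)}$ when $L=N^{o(1)}$. Thus STDP halves the exponent with which the threshold grows in the depth. In particular, the threshold exceeds $\exp(n^c)$ for some networks of $n$ elements, where $c>0$ depends on the learning rule.

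Keywords: spike-timing-dependent plasticity, entrainment, pacemaker, hierarchical networks, lower bounds

## 1 Introduction

Under asymmetric STDP, a synapse is strengthened when the presynaptic neuron fires shortly before the postsynaptic one and weakened when the order is reversed (Bi and Poo, 1998). Models commonly make long-term depression (LTD) slightly stronger than long-term potentiation (LTP) (Song et al., 2000).

Masuda and Kori (2007) applied this rule to phase oscillators driven by a pacemaker. They compared the coupling $g_c$ needed for frequency synchrony with frozen synapses to the initial coupling $g_{c\text{-stdp}}$ needed with STDP. For one pacemaker and one oscillator near balance, they derived that $g_{c\text{-stdp}}/g_c$ is proportional to the excess of LTD. For a random network of 100 elements, they measured $g_c\cong100.7$ and $g_{c\text{-stdp}}\cong0.9$. Takahashi et al. (2009) also found a reduction in simulations of heterogeneous oscillators.

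Frozen networks are hard to entrain because $g_c$ grows exponentially with their depth (Kori and Mikhailov, 2004, 2006). Backward synapses cause this growth, and STDP prunes backward synapses. One might therefore expect $g_{c\text{-stdp}}$ to be insensitive to size and depth. We know of no earlier lower bound that tests this expectation.

In the present work, we show that it fails for any fixed excess of LTD, however small. We treat hierarchical networks of large degree, started in phase, in the limit of weak coupling and slow learning. On these networks STDP essentially replaces the normalized threshold by its square root. The lower bound is our main result, and an upper bound shows that its exponent is correct.

The mechanism is as follows. Let $w$ be the initial weight and $K$ the frozen threshold, in the same units. For $w\ll K$, the oscillators move almost as one body, and the pacemaker repeatedly overtakes them. The firing order of adjacent shells reverses twice in each beat, so forward and backward synapses both decay. They vanish after a time of order $w$. Forward synapses gain on backward ones only at a rate of order $w/K$. The forward weight left at the end is therefore of order $w^2/K$, whereas entrainment needs a weight of order one.

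We introduce the model and state the theorem in section 2. We analyze the phases for frozen weights in section 3 and follow the weights in section 4.

## 2 Model

### 2.1 Oscillators and Synapses

We use the model of Masuda and Kori (2007). One pacemaker and $n-1$ oscillators obey

$$\dot\phi_0=\Omega=\omega+1,\qquad \dot\phi_i=\omega+\frac1{\langle k\rangle}\sum_{j\to i}g_{ji}\sin(\phi_j-\phi_i),$$

where $\langle k\rangle$ is the mean in-degree. An element fires when its phase crosses $0$ modulo $2\pi$.

Each spike is paired with the latest spike on the other side of the synapse. If that spike occurred a time $\Delta$ earlier, a postsynaptic spike adds $A^+e^{-\Delta/\tau}$ to the weight, and a presynaptic spike subtracts $A^-e^{-\Delta/\tau}$. Simultaneous spikes have no effect. Weights are clipped to $[0,g_{\max}]$, and $\Omega\tau=\pi/3$. We fix the ratio

$$e^{-3}<A^+/A^-<1 .$$

All weights start at $g(0)\le g_{\max}$. All oscillators start at a common phase, and the initial phase of the pacemaker is arbitrary.

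### 2.2 Hierarchical Networks

The oscillators form shells $1,\dots,L$, and the pacemaker is shell $0$. An oscillator in shell $l$ receives exactly one synapse from shell $l-1$ and, if $l<L$, exactly $N$ from shell $l+1$. Any other synapses it receives come from its own shell. One example is the complete $N$-ary tree with reciprocal synapses and its root driven by the pacemaker. Another has $N$ oscillators in each shell. We put

$$w=g(0)/\langle k\rangle,\qquad K=1+N+\dots+N^{L-1},\qquad \Lambda=\log K .$$

By symmetry, each shell keeps a common phase $\phi_l$, and synapses inside a shell play no role. After division by $\langle k\rangle$, let $f_l$ be the weight from shell $l-1$ to shell $l$. For $l\ge2$, let $v_l$ be the weight in the opposite direction. Write $b_l=Nv_l$, $b_{L+1}=0$, and $\psi_l=\phi_{l-1}-\phi_l$. Then

$$\dot\psi_l=\xi_{l-1}-\xi_l,\qquad \xi_0=1,\qquad \xi_l=\dot\phi_l-\omega=f_l\sin\psi_l-b_{l+1}\sin\psi_{l+1}.\tag{1}$$

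### 2.3 Slow Learning and the Threshold

The slow time is $s=\gamma t$, where

$$\gamma=\frac{\omega\,(A^++A^-)\,e^{-3}\sinh3}{2\pi\langle k\rangle}.$$

The *slow limit* is $\omega\to\infty$ and $\gamma\to0$, at any relative rate, with the network, $g(0)$, $g_{\max}$ and $A^+/A^-$ fixed. Large $\omega$ means that coupling and detuning are small compared with the firing rate.

Using unwrapped phases, we call shell $l$ *entrained* if $\limsup_{t\to\infty}|\phi_l(t)/t-\Omega|$ tends to $0$ in the slow limit. We call it *free* if this holds with $\omega$ in place of $\Omega$. The limit $t\to\infty$ is taken first, so a free shell does not recover at some late time.

**Theorem.** *For each ratio $A^+/A^-\in(e^{-3},1)$, there are $c_0>0$ and $N_0$ such that the following hold for the networks and initial conditions above, whenever $N\ge N_0$ and $2\le L\le N^{c_0}$.*

*(a) Suppose that $w\le\sqrt K/\Lambda$ and that, for some $q\in\{2,\dots,L\}$,*

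$$\Lambda N^{q-2}\le w\le N^{q-1}/\Lambda^2 .$$

*Then shells $1,\dots,q-1$ are entrained and shells $q,\dots,L$ are free, whatever the value of $g_{\max}\ge g(0)$.*

*(b) If $w\ge\Lambda^L\sqrt K$ and $g_{\max}\ge5\langle k\rangle\min(w,K)/\varepsilon$, then all shells are entrained. Here*

$$\varepsilon=\frac{A^--A^+}{A^-+A^+}\coth3\in(0,1).$$

We show in section 3.2 that $g_c=\langle k\rangle K$. Fix $g_{\max}\ge5g_c/\varepsilon$. Let $g_{c\text{-stdp}}$ be the supremum of the initial weights for which some shell is not entrained.

**Corollary.** *Under the assumptions of the theorem,*

$$\frac{\sqrt K}{2\Lambda^2}\le\frac{g_{c\text{-stdp}}}{\langle k\rangle}\le\Lambda^L\sqrt K .$$

*If $N\to\infty$ and $L=N^{o(1)}$, then $g_{c\text{-stdp}}/\langle k\rangle=K^{1/2+o(1)}$. For trees, this reads $g_{c\text{-stdp}}=n^{1/2+o(1)}$, although $\langle k\rangle\le2$. For networks of $\lfloor N^{c_0}\rfloor$ shells of size $N$, we have $g_{c\text{-stdp}}\ge\exp(n^c)$ for some $c>0$ and all large $N$.*

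Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $A^+/A^-$. We choose $c_0\le1/10$ and then $N_0$ last. Since $(L-1)\log N\le\Lambda\le L\log N$, we may assume that $L/\Lambda$ is as small as we wish and that $\Lambda^6\le N$.

## 3 Analysis of Phase Dynamics with Frozen Weights

### 3.1 Averaged Plasticity

Suppose that the presynaptic phase leads by $x\in(0,2\pi)$. To leading order, one cycle changes $g_{ji}$ by $A^+e^{-3x/\pi}-A^-e^{-3(2\pi-x)/\pi}$. This phase form of the rule is standard (e.g. Lücken et al., 2016). In normalized weights and slow time, the rate is the $2\pi$-periodic function $W=W_o-\varepsilon W_e$, where for $|x|\le\pi$

$$W_o(x)=\operatorname{sgn}(x)\frac{\sinh(3-3|x|/\pi)}{\sinh3},\qquad W_e(x)=\frac{\cosh(3-3|x|/\pi)}{\cosh3}.$$

We have $W_e\ge1/\cosh3$ and $1-W_e(x)\asymp|x|$ on $[-\pi,\pi]$. The function $W$ decreases on $(0,2\pi)$. Its zero $x_0$ lies in $(\pi/2,\pi)$ by our assumption on $A^+/A^-$.

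We describe the fast motion by invariant measures, following the method of Artstein and Vigodner (1996). We write $\mathbb E$ for the average under an invariant probability measure $\mu$ of equation (1) with frozen weights.

**Lemma 1.** *Take a sequence of solutions in the slow limit, with the origin of $s$ placed at an arbitrary time on each. Along a subsequence, the weights converge locally uniformly in $s$ to a Lipschitz path, and the occupation measures of $(s,\psi)$ converge to $ds\,\mu_s$. For almost every $s$, the measure $\mu_s$ is invariant for the current weights, and each weight has a drift*

$$\mathbb E\,W(x)+O(\mu_s\{x=0\})$$

*of absolute value at most $3$. Here $x=\psi_l$ for $f_l$, and $x=-\psi_l$ for $v_l$. The derivative of the weight equals its drift, except that it vanishes when the drift pushes against a bound.*

*Proof.* The $\xi_l$ are bounded. Hence each shell fires at rate $(1+o(1))\omega/2\pi$, and the lags change by $o(1)$ per cycle. While $x$ stays away from $0$, the unclipped increment per cycle is $(2\pi\gamma/\omega)(W(x)+o(1))$. For arbitrary $x$, potentiation and depression each accumulate at a rate below $3$ in slow time.

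Compactness gives a subsequence on which the accumulated increments and the occupation measures converge. Removing a neighborhood of $x=0$ and shrinking it gives the formula for the drift. Clipping is reflection in an interval, which is continuous under uniform convergence.

Finally, let $F$ be smooth on the torus. The integral of $\nabla F\cdot\dot\psi$ over a slow-time interval is $\gamma$ times an increment of $F$, so it tends to $0$. This gives invariance. ∎

Limits of invariant measures are invariant. Consequently, if at given weights every invariant measure has $\mu\{x=0\}=0$ and a drift of one strict sign, that sign persists uniformly at nearby weights.

We also use the identity

$$\mathbb E[G(\psi_l)\dot\psi_l]=\bar G\;\mathbb E\dot\psi_l\tag{2}$$

for bounded periodic $G$ with mean $\bar G$. It holds because $G-\bar G$ has a periodic primitive.

### 3.2 Locked Shells and Weak Synapses

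When the $f_l$ are positive, define $h_L,\dots,h_1$ by

$$f_lh_l=1+b_{l+1}h_{l+1}.\tag{3}$$

With $p_l=\sin\psi_l/h_l$ and the convention $p_0=f_0h_0=1$, equation (1) becomes

$$\dot\psi_l=f_{l-1}h_{l-1}(p_{l-1}-p_l)+b_{l+1}h_{l+1}(p_{l+1}-p_l).\tag{4}$$

Locking conditions of the following kind are familiar for trees (e.g. Dekker and Taylor, 2013). We need a version for invariant measures.

**Lemma 2.** *If all $h_l<1$, every invariant measure is supported on the equilibria $\sin\psi_l=h_l$.*

*Proof.* Let $\Sigma$ be the support, which is compact and invariant. Suppose that $P=\max_l\max_\Sigma|p_l|>1$, and take the smallest $l$ attaining it. By equation (4), on $\Sigma$ we have $\dot\psi_l<0$ where $p_l=P$ and $\dot\psi_l>0$ where $p_l=-P$.

If $Ph_l<1$, then $\cos\psi_l\ne0$ at such points, so $p_l$ is not extremal along the orbit. If $Ph_l=1$, some orbit in $\Sigma$ passes from $\cos\psi_l<0$ to $\cos\psi_l>0$, and none passes back. This contradicts Poincaré recurrence.

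Hence $|p_l|\le1$ and $\cos\psi_l\neq0$ on $\Sigma$ for all $l$. If $\min_l\min_\Sigma p_l<1$, the smallest index attaining the minimum has $\dot\psi_l>0$ there, which again contradicts extremality. ∎

When all weights equal $w$, we have $\max_lh_l=h_1=K/w$. Lemma 2 gives frequency synchrony for $w>K$. Conversely, synchrony forces the time average of $\sin\psi_1$ to equal $h_1$. Thus $g_c=\langle k\rangle K$.

If $v_q=0$, shells $1,\dots,q-1$ form a closed system, to which equation (3) and Lemma 2 apply.

**Lemma 3.** *Every invariant measure has the following properties.*

*(i) $\mathbb E\xi_q^2\le f_q^2$. If $f_q=0$, then $\xi_l=0$ almost everywhere for all $l\ge q$.*

*(ii) If $\xi_{q-1}=1$ almost everywhere, the law of $\psi_q$ is within $O(f_q)$ of uniform in total variation. If in addition $f_q\le c$, the drifts of $f_q$ and $v_q$ are at most $-c$.*

*Proof.* By equation (2), $I_l:=\mathbb E[\xi_l\sin\psi_l]=\mathbb E[\xi_{l-1}\sin\psi_l]$. Hence

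$$f_lI_l=\mathbb E\xi_l^2+b_{l+1}I_{l+1}.$$

Downward induction gives $I_l\ge0$; when $f_l=0$, the identity gives $\xi_l=0$ and so $I_l=0$. Therefore $\mathbb E\xi_l^2\le f_lI_l\le f_l\min(\|\xi_l\|_2,\|\xi_{l-1}\|_2)$, which proves (i).

In (ii), equation (2) gives $\mathbb EG(\psi_q)-\bar G=\mathbb E[(G(\psi_q)-\bar G)\xi_q]$. The claim follows from (i) and $\bar W<0$. ∎

### 3.3 Shells That Move Together

Define the effective masses and the amplitudes

$$m_1=1,\qquad m_l=m_{l-1}\frac{b_l}{f_l},\qquad a_l=\frac{f_1}{m_lf_l}.$$

The internal forces cancel in the mass-weighted sum:

$$\sum_{1\le l<q}m_l\xi_l=f_1\sin\psi_1-m_{q-1}b_q\sin\psi_q\qquad(2\le q\le L+1).\tag{5}$$

Let $R_q$ be the region in which $\cos\psi_l>0$ and $|\sin\psi_l|\le(1+2^{l-q})a_l$ for $2\le l<q$.

**Lemma 4.** *Suppose that $b_l\ge3f_l>0$ and $0<a_l\le1/4$ for $2\le l<q$. If $q\ge3$, suppose also that $b_q<f_1/(4m_{q-2})$. Then the frozen flow points strictly into $R_q$.*

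*Proof.* We use $f_la_l=b_{l+1}a_{l+1}=f_1/m_l$. On the upper face for $l\le q-2$,

$$\dot\psi_l\le f_12^{l-q}\left(\frac1{m_l}-\frac1{2m_{l-1}}\right)<0 .$$

On the upper face for $l=q-1$, we have $\dot\psi_l\le b_q-f_1/(4m_{q-2})<0$. The lower faces are symmetric. ∎

Suppose that a limit path satisfies these hypotheses on a compact slow-time interval. Solutions that start in $R_q$, bounded away from its boundary, then remain in $R_q$ once they are far enough along the sequence. Otherwise, the first exits would yield in the limit a frozen orbit reaching the boundary from inside. Thus $\mu_s$ is supported in $R_q$ on that interval.

Put

$$\kappa=\frac1{h_1}=\frac{f_1}{m_1+\dots+m_L},\qquad X=\sum_{l\ge2}a_l,\qquad D=\sum_{l\ge2}\frac1{b_l}.$$

These measure the pull of the pacemaker on the whole network, the total internal lag, and the internal response time.

**Lemma 5.** *There is $c_1>0$ with the following property. Suppose that all weights are positive, $b_l\ge3f_l$ for $2\le l\le L$, $\kappa\le2$, and $X,D\le c_1$. Let $\mu$ be supported in $R_{L+1}$. Then $\alpha:=\kappa\,\mathbb E|\sin\psi_1|\asymp\kappa$, and for $l\ge2$ there are $\alpha_l\asymp\kappa$ and $e_l\asymp a_l$ such that*

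$$\begin{aligned}
\operatorname{drift}v_l&=-\varepsilon-\alpha+e_l+O(D)\le-\varepsilon/2,\\
\operatorname{drift}f_l-\operatorname{drift}v_l&=2\alpha_l+O(D).
\end{aligned}$$

*Moreover, $\operatorname{drift}f_1\ge-(1-c)\varepsilon$.*

*Proof.* We first show that all lags follow $y=\sin\psi_1$. Put

$$\lambda_l=\frac{m_l+\dots+m_L}{m_1+\dots+m_L}\in[\tfrac12,1],\qquad \tilde a_l=\kappa h_l=\lambda_la_l,\qquad F_l=f_l\tilde a_l,\qquad z_l=\frac{\sin\psi_l}{\tilde a_l}.$$

Then $z_1=y$, $F_l\ge F_L=\kappa$, and equation (4) reads

$$\begin{aligned}
\dot\psi_1&=1-\kappa y+(F_1-\kappa)(z_2-y),\\
\dot\psi_l&=F_{l-1}(z_{l-1}-z_l)+(F_l-\kappa)(z_{l+1}-z_l)\qquad(l\ge2).
\end{aligned}$$

Define $T_1=0$ and $F_{l-1}(T_l-T_{l-1})=2\sum_{j\ge l}\tilde a_j$. Since $F_l\ge f_1/(2m_l)$,

$$T_L\le\sum_{j\ge2}\frac{4a_j}{f_1}(m_1+\dots+m_{j-1})\le6D .$$

Let $P$ be the maximum of $|\dot\psi_1|$ on the support of $\mu$. Suppose that $z_l-y-PT_l$ has a positive maximum over the support and over $l$, and take the smallest $l$ attaining it. At the maximum, the equation above gives $\dot\psi_l<-2P\tilde a_l$. As $\cos\psi_l>1/2$, we get $\dot z_l<-P\le\dot y$, which is impossible at a maximum.

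The same argument applies with the opposite sign, so $|z_l-y|\le PT_l$. The case $l=2$ gives $|\dot\psi_1-1+\kappa y|\le2XP$, and hence $P\le4$. On the support we therefore have

$$\psi_l=\arcsin(\tilde a_ly)+O(a_lD)\quad(l\ge2),\qquad \dot\psi_1=1-\kappa y+O(X).\tag{6}$$

In particular, $\dot\psi_1\ge1/2$ where $|y|\le1/5$. By equation (2), $\mu\{|y|\le r\}\le Cr$, so $\mathbb E|y|\ge c$. The signs of $\psi_l$ and $y$ agree and are nonzero outside a set of measure $O(D)$.

Next we average the odd part of the window. Fix $l\ge2$ and let $G(y)=W_o(\arcsin(\tilde a_ly))$. Then $\mathbb EW_o(\psi_l)=\mathbb EG(y)+O(D)$. Equation (5) with $q=L+1$ gives

$$1-\kappa y=\dot\psi_1+\frac d{dt}\sum_{j\ge2}\lambda_j\psi_j .$$

By equation (6), the sum equals $H(y)+\rho$ with $H$ smooth and $|\rho|\le CD$. We multiply by $G(y)$ and average.

- The term with $\dot\psi_1$ vanishes by equation (2), because $G$ is odd.
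- The term with $H$ vanishes, being the derivative of a bounded function.
- The term with $\dot\rho$ is $O(D)$ by integration by parts along orbits. Indeed, zeros of $y$ are at least $\pi/4$ apart in time, so $G(y(t))$ has variation at most $C$ per unit time.

Thus $\mathbb EW_o(\psi_l)=\alpha_l+O(D)$, where $\alpha_l=\kappa\,\mathbb E[yG(y)]$ satisfies $0\le\alpha-\alpha_l\le C\kappa a_l$. Also $\mathbb E[1-W_e(\psi_l)]\asymp\mathbb E|\psi_l|\asymp a_l$. The two formulas follow, for small $c_1$, with

$$e_l=\alpha-\alpha_l+\varepsilon\,\mathbb E[1-W_e(\psi_l)].$$

Finally, equations (2) and (6) give $\mathbb EW_o(\psi_1)=\kappa\,\mathbb E[yW_o(\psi_1)]+O(X)\ge-CX$, while $\mathbb EW_e(\psi_1)\le1-c\,\mathbb E|y|$. This proves the last claim. ∎

### 3.4 Release of the Upstream Shells

When $v_q$ becomes small, the shells above it leave the rest of the network and join the pacemaker. During this transition $\psi_q$ is not small, and Lemma 5 does not apply. The next lemma shows that the transition cannot stall.

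**Lemma 6.** *There is $c_2>0$ with the following property. Let $2\le q\le L$, and suppose that*

$$b_l\ge\tfrac12Nf_l>0\ \ (2\le l<q),\qquad v_q\le1,\qquad f_q\le c_2,\qquad \kappa':=\frac{f_1}{m_1+\dots+m_{q-1}}\ge\frac1{c_2}.$$

*If $\sum_{2\le l<q}|\psi_l|\le c_2$ on the support of $\mu$, then $\operatorname{drift}v_q\le-c$.*

*Proof.* Let $\vartheta=\phi_0-\phi_q$, and let

$$u=\psi_q+\sum_{2\le l<q}\frac{m_1+\dots+m_{l-1}}{m_1+\dots+m_{q-1}}\,\psi_l .$$

This is the mass-weighted mean phase of shells $1,\dots,q-1$ relative to shell $q$. We have $|u-\psi_q|\le4c_2/N$ and $\psi_1=\vartheta-u+O(c_2)$. With $\beta=m_{q-1}b_q/f_1\le N$, equation (5) gives

$$\dot\vartheta=1-\xi_q,\qquad \dot u=\kappa'\big[\sin(\vartheta-u)-\beta\sin u+O(c_2)\big]-\xi_q .$$

For $|\vartheta|<\pi$, write $e^{i\vartheta}+\beta=Ze^{iY(\vartheta)}$ with $Z>0$. The two sine terms combine to $Z\sin(Y-u)$. The function $Y$ is odd and has the sign of $\vartheta$. Also

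$$Z\ge(1+\beta)\cos(\vartheta/2),\qquad|Y'|\le1/Z,\qquad|\sin Y|\ge|\sin\vartheta|/(1+\beta).$$

Take a small constant $\theta$, and set $c_2=\theta^5$. Follow an orbit with a $\mu$-distributed initial point for a time $2\pi/\theta$. By Lemma 3(i) and Markov's inequality, $\int|\xi_q|\,dt\le\theta^2$ with probability $1-O(\theta)$. On such an orbit, $\vartheta=t+O(\theta^2)$ after a shift of time. All but a fraction $O(\theta)$ of the time is covered by complete copies, modulo $2\pi$, of $[-T,T]$ with $T=\pi-2\theta$.

Consider one copy. Let $\chi\in[0,\pi]$ be the distance from $u-Y(\vartheta)$ to $2\pi\mathbb Z$, and let $\zeta=\theta^2/(1+\beta)$. When $\zeta<\chi<\pi-\zeta$, we have $Z\sin\chi\ge\theta^3/8$, so

$$\dot\chi\le-\kappa'\left(\frac{\theta^3}8-Cc_2\right)+|\xi_q|+\frac4\theta(1+|\xi_q|)\le\frac{-1+5|\xi_q|}{\theta}.$$

Hence $\chi$ spends a total time $O(\theta)$ in this range and cannot cross it upward. Apart from that time, there is $t_0\in[-T,T]$ such that $\chi\ge\pi-\zeta$ before $t_0$ and $\chi\le\zeta$ after $t_0$.

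For $|t|\ge2\theta$, we have $|\sin Y(\vartheta)|>2\zeta$, and $|u-\psi_q|\le\zeta$ throughout. Outside a total time $O(\theta)$, therefore, $\psi_q\ne0$ and

$$W_o(\psi_q)=O(\theta)+\begin{cases}W_o(Y(t)+\pi),&t<t_0,\\ W_o(Y(t)),&t>t_0.\end{cases}$$

Both functions on the right are odd in $t$. Their integrals over the respective intervals add up to

$$\int_{-T}^{-|t_0|}W_o(Y(t)+\pi)\,dt+\int_{|t_0|}^{T}W_o(Y(t))\,dt\ge0 .$$

By invariance of $\mu$, we obtain $\mathbb EW_o(\psi_q)\ge-C\theta$ and $\mu\{\psi_q=0\}\le C\theta$. The drift of $v_q$ is at most $C\theta-\varepsilon/\cosh3$, which is negative for small $\theta$. ∎

## 4 Results for Plastic Networks

We take any sequence in the slow limit and pass to a limit path by Lemma 1. It suffices to prove the theorem along this subsequence. Primes on weights denote derivatives in $s$.

### 4.1 Final States

**Lemma 7.** *Let $2\le q\le L+1$. Suppose that at some slow time the limit path satisfies:*

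- *$f_q=v_q=0$, if $q\le L$;*
- *$f_l>0$ and $h_l<1$ for $l<q$;*
- *$f_l\ge v_l$ for $2\le l<q$.*

*Then shells $1,\dots,q-1$ are entrained, and the others are free.*

*Proof.* As long as these conditions hold, Lemma 2 shows that shells $l<q$ are locked with $\psi_l\in(0,\pi)$. By Lemma 3(ii) and the remark after Lemma 1, $f_q$ and $v_q$ stay at $0$.

For $2\le l<q$, as long as $v_l>0$, we have $v_l'\le-c$ and $f_l'\ge v_l'$. Thus $f_l\ge v_l$ persists, and $v_l/f_l$ does not increase. By equation (3), $f_lh_l$ does not increase for any $l<q$.

If $h_l>\sin x_0$, both possible values of $\psi_l$ lie in $(0,x_0)$. Then $f_l'\ge0$, and $h_l$ does not increase. Hence all $h_l$ with $l<q$ stay below some $h^\circ\in(\sin x_0,1)$. The conditions therefore hold forever, and $v_2,\dots,v_{q-1}$ vanish after a finite slow time.

It remains to control the actual solutions for all later times. Choose $f^\circ\in(1,1/h^\circ)$. Let $U(\delta)$ be the set of weights with

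$$v_l\le\delta\ \ (l\le q),\qquad f_q\le\delta,\qquad f_l\ge f^\circ-\delta\ \ (l<q),$$

where conditions on nonexistent weights are omitted. On $U(0)$, Lemmas 2 and 3 give strictly negative drifts to these $v_l$ and to $f_q$. They give a strictly positive drift to any $f_l$ with $l<q$ that equals $f^\circ$. None of the corresponding lags has mass at $0$. By compactness, these signs persist on $U(\delta)$ for small $\delta$, the last one whenever $f_l\le f^\circ$.

The solutions eventually enter $U(\delta/2)$. Suppose that infinitely many later leave $U(\delta)$. Apply Lemma 1 to the slow-time interval of length $\delta/10$ before the first exit. The limit path reaches the boundary against its drift, which is impossible.

By Lemma 1 again, any limit of averages of $\xi_l$ over later unit slow-time intervals is an average of $\mathbb E\xi_l$ for weights in $U(\delta)$. As $\delta\to0$, these values tend uniformly to $1$ for $l<q$ by Lemma 2, and to $0$ for $l\ge q$ by Lemma 3(i). ∎

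If $w>K$, Lemma 7 applies at $s=0$ with $q=L+1$. From now on we assume $1\le w\le K$.

### 4.2 Joint Decay of Forward and Backward Weights

Define

$$V(s)=w-\int_0^s(\varepsilon+\alpha),\qquad J(s)=\int_0^s\kappa,\qquad B_l(s)=\int_0^sa_l .$$

The quantity $V$ describes the common decay, and $J$ the accumulated advantage of forward synapses. The quantity $B_l$ measures the depression that a synapse avoids because its lag is not zero.

Let $s_1$ be the first time at which one of the following inequalities fails:

$$V>\Lambda^3/N,\qquad\kappa<2,\qquad b_l>\Lambda f_l\ \ (2\le l\le L),\tag{7}$$

$$X<c_1,\qquad\text{all weights}>V/2 .\tag{8}$$

They hold initially, and $s_1\le w/\varepsilon$. We show that (8) cannot fail at $s_1$. In this subsection we assume that the ceiling has not acted on any $f_l$ with $l\ge2$; this is checked in sections 4.3 and 4.4.

On $[0,s_1]$ we have $D\le2L/\Lambda^3$, so Lemmas 4 and 5 apply. They give $f_1\asymp w$, $f_1\ge V$, and $-3\le v_l'\le-\varepsilon/2$. Consequently,

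$$\int_0^s\frac{1}{v_l}\asymp\log\frac w{v_l(s)}\le2\Lambda,\qquad\int_0^sD\le\frac{CL\Lambda}N\le\frac{CL}{\Lambda^2}V(s).\tag{9}$$

Integration of the drifts gives

$$v_l=V+\int_0^se_l+O(L\Lambda/N),\qquad f_l=v_l+2\int_0^s\alpha_l+O(L\Lambda/N).\tag{10}$$

All weights therefore exceed $V/2$ even at $s_1$, and for $l\ge2$

$$v_l\asymp V+B_l,\qquad f_l\asymp v_l+J .\tag{11}$$

The error in (10) changes $f_l/v_l$ by a factor $1+O(L/\Lambda^2)$. A product of $L$ such factors is close to $1$, so

$$m_l\asymp N^{l-1}\prod_{j=2}^l\left(1+\frac2{v_j}\int_0^s\alpha_j\right)^{-1}.\tag{12}$$

The right-hand side is nonincreasing in $s$ and at most $N^{l-1}$. Since $a_l=f_1/(Nm_{l-1}v_l)$, equation (9) yields

$$B_l(s)\le\frac{Cw\Lambda}{Nm_{l-1}(s)} .\tag{13}$$

In the other direction, put $w_l=w/N^{l-1}$. Then $a_l\ge cw_l/v_l$, so $v_l\ge cB_l\ge cw_l\log(w/v_l)$. Either $v_l\ge w_lN^{(l-1)/2}$, or this logarithm is at least $\frac12(l-1)\log N$. In both cases,

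$$v_l\ge c\,w_l\,(l-1)\log N .\tag{14}$$

This logarithmic gain keeps the lags small. Fix $s$. Let $l^*$ be the first index with $v_{l^*}<LJ$, or $l^*=L$ if there is none. For $2\le l\le l^*$, equation (12) gives $m_{l-1}\asymp N^{l-2}$. By (14),

$$a_l\le\frac C{(l-1)\log N}.$$

For $l>l^*$, we have $m_{l-1}\ge\Lambda m_{l^*-1}$. Equations (13) and (14) then give $B_l\le Cw_{l^*}\le Cv_{l^*}$. By (11), it follows that $cJ\le f_l\le CLJ$ for all $l\ge l^*$, provided $l^*<L$. Hence, for $l^*\le l<L$,

$$\frac{a_{l+1}}{a_l}=\frac{f_l}{b_{l+1}}\le\frac{f_l}{\Lambda f_{l+1}}\le\frac{CL}\Lambda\le\frac12 .$$

Summing over the shells, we obtain

$$X\le C\,\frac{1+\log L}{\log N}.\tag{15}$$

By the choice of $c_0$ and $N_0$, this is as small as we wish. Thus one of the inequalities (7) fails at $s_1$.

### 4.3 Initial Weights Below the Square Root

We prove part (a). Let $s_2$ be the first time at which $V=1/\Lambda$, $J=1/(L\Lambda)$, $\kappa=1/\Lambda$, or $s=s_1$. Before $s_2$, the drift of each $f_l$ with $l\ge2$ is at most $-\varepsilon/2+O(1/\Lambda)<0$. The ceiling therefore does not act on these weights.

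On $[0,s_2]$ we have $J/V\le1/L$. Equations (10) and (12) give $b_l/f_l\ge cN$ and $m_l\asymp N^{l-1}$. Hence

$$\kappa\le\frac{Cw}K<\frac1\Lambda,\qquad J\le\frac{Cw^2}K\le\frac C{\Lambda^2}<\frac1{L\Lambda}.$$

The inequalities (7) are also strict at $s_2$. Therefore $V(s_2)=1/\Lambda$.

At this time, equation (13) and the upper bound on $w$ give $B_q\le Cw\Lambda/N^{q-1}\le C/\Lambda$. Together with (10), (11), (14) and the lower bound on $w$, this yields

$$f_q,v_q\le C/\Lambda,\qquad v_l\ge c\Lambda,\quad|f_l-v_l|\le C/\Lambda\quad(2\le l<q).$$

Thus the synapses between shells $q-1$ and $q$ have nearly vanished, while those upstream are still strong.

Consider the next slow-time interval of length $\Lambda^{-1/2}$. Each weight changes by at most $3\Lambda^{-1/2}$, so $m_l$ and $a_l$ for $l<q$ change by factors close to $1$. Throughout the interval we have $b_q\le N$ and $\kappa'\ge c\Lambda$. For $q\ge3$, we also have $f_1/m_{q-2}\ge cN\Lambda$.

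The region $R_{L+1}$ lies in the interior of $R_q$, so Lemma 4 keeps the phases in $R_q$. By (15), $\sum_{2\le l<q}|\psi_l|\le c_2$. All hypotheses of Lemma 6 therefore hold. Three things now happen, each within a slow time $C/\Lambda$.

1. By Lemma 6, $v_q$ reaches $0$, where it stays for the rest of the interval.
2. We then have $h_l\le a_l/\kappa'<1$ for $l<q$. These shells lock by Lemma 2. By Lemma 3(ii), $f_q$ reaches $0$ and stays there.
3. The locked lags $\psi_l$ with $2\le l<q$ lie in $(0,c_2]$. Thus $(f_l-v_l)'\ge1/2$, and $f_l\ge v_l$ is reached.

Since $C/\Lambda<\Lambda^{-1/2}$, the hypotheses of Lemma 7 hold by the end of the interval. This proves part (a). ∎

### 4.4 Initial Weights Above the Square Root

We prove part (b) for $w\le K$. On $[0,s_1]$ all weights are at most $w+3w/\varepsilon<5w/\varepsilon$, so the ceiling does not act.

Within a slow time $cw/L$, the weights and $V$ change by relative amounts of at most $3c/L$. For small $c$, the inequalities (7) cannot fail in this time, because $\kappa(0)\le1$. Thus $s_1\ge cw/L$. Equation (12) gives $\kappa\ge cw/K$, so at $s_1$

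$$J\ge\frac{cw^2}{KL}\ge\Lambda^2 .\tag{16}$$

Suppose that $\kappa(s_1)<2$. Then either $V=\Lambda^3/N$, or $Nv_l=\Lambda f_l\le C\Lambda(v_l+J)$ for some $l$. In both cases $V\le C\Lambda J/N$. Equations (11) and (13) give, for every $l\ge2$,

$$m_l=m_{l-1}\frac{Nv_l}{f_l}\le Cm_{l-1}\frac{N(V+B_l)}J\le C\Lambda\left(m_{l-1}+\frac wJ\right).$$

We iterate this inequality and use $1+w/J\le CLK/w$, which follows from (16). The result is $m_L\le(C\Lambda)^LK/w$. Hence

$$\kappa\ge\frac{cw}{m_L}\ge\frac{cw^2}{K(C\Lambda)^L}\ge c\left(\frac\Lambda C\right)^L>2,$$

a contradiction.

Therefore $\kappa(s_1)=2$, and $h_l\le a_l/2<1$ for all $l$. By (10) and (16), $f_l\ge v_l$ for $l\ge2$. Lemma 7 with $q=L+1$ proves part (b). ∎

### 4.5 Threshold for Frequency Synchrony

The upper bound of the corollary follows from part (b). For the lower bound, take

$$w=N^{(L-1)/2}/\Lambda^2,\qquad q=\lfloor L/2\rfloor+1 .$$

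Since $\Lambda^6\le N$, these values satisfy the hypotheses of part (a). Since $K\le2N^{L-1}$, we have $w\ge\sqrt K/(2\Lambda^2)$.

If $L=N^{o(1)}$, then $\log(\Lambda^L)/\log K\le2\log\Lambda/\log N\to0$. Both bounds are then $K^{1/2+o(1)}$. For the tree, $K=n-1$. For $L=\lfloor N^{c_0}\rfloor$ shells of size $N$, we have $n=NL+1$, and the logarithm of the lower bound is of order $L\log N$. This proves the corollary. ∎

## 5 Discussion

We have determined how far STDP lowers the threshold for frequency synchrony in a class of hierarchical networks. The gain can be very large, in agreement with Masuda and Kori (2007). However, the threshold remains exponential in the depth over the range $L\le N^{c_0}$. In the slow limit, no bound on $g_{c\text{-stdp}}$ that is polynomial in $n$ can hold for all networks in which every oscillator is reachable from the pacemaker.

The obstacle lies in reaching the feedforward state. Once backward synapses are absent, normalized forward weights slightly above $1$ suffice for locking. Below the square-root scale, the forward synapses are depleted together with the backward ones. Part (a) of the theorem also identifies the shell at which the network breaks.

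Several ingredients have antecedents. Kori and Mikhailov (2004, 2006) reduced hierarchical networks to shells, and the later paper treats the unentrained network heuristically as one body. In their tree approximation, backward synapses come from the last shell, whereas ours come from the next shell. Net depression in the absence of a preferred firing order is central to Song et al. (2000). Lubenov and Siapas (2008) showed that STDP with conduction delays can decouple synchronous neurons. The new element here is the quantitative competition between depression and the weak forward bias, which yields the square root.

The theorem has limitations. We have not computed $N_0$ or $c_0$, so it makes no prediction for the random network of 100 elements simulated by Masuda and Kori (2007) at $\omega=8.1$. The proof uses exact synchrony within shells and does not cover random initial phases, noise or heterogeneity. Part (a) omits $w<\Lambda$ and windows of multiplicative width $\Lambda^3$ around the powers of $N$, and we have not excluded entrainment there. This does not affect the corollary, which concerns the weight above which entrainment always occurs.

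The constants also depend on the excess of LTD, and the argument does not apply to exactly balanced STDP. Whether the square-root law extends to random networks or to networks of bounded maximum degree remains open.
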